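# How Much Independence Does SuLQ Privacy Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A SuLQ database answers sum queries over $n$ rows with Gaussian noise. Its privacy theorem assumes that the adversary regards the rows as independent. We ask how far this can be relaxed to $k$-wise independence.

Let $\rho$ be the signal-to-noise budget of a row, so that $\rho=T/R$ for $T$ queries with noise variance $R$, and assume $\rho n\ge4$. For $\eta\le1/(\rho n)$, the least $k$ such that no adaptive analyst can tell $k$-wise independent rows from independent rows with advantage above $\eta$ is $\Theta(\min\{n,\rho n\log(1/\eta)\})$. The upper bound holds for any number of queries and any finite row type.

Consequently, with noise of the usual order, $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/n\}$, the SuLQ bound on confidence survives with $k=O(\epsilon^2n+\log(1/\delta))$. Here the database must be drawn from the adversary's beliefs, and the adversary may be given $k/2$ other rows. Differential privacy alone implies nothing comparable.

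For binary rows and $\eta\le1/n$, we also find the threshold for telling apart two arbitrary distributions that agree on every $k$ rows. It is $\Theta(\min\{n,n\sqrt{\rho\log(1/\eta)}\})$.

## 1. INTRODUCTION

Imagine a database in which no moderately large group of rows says anything about any other row, although the database as a whole obeys many constraints. An adversary knows the constraints and may ask for noisy sums. Can it use them to learn about an individual?

Blum, Dwork, McSherry and Nissim [3] showed that Gaussian noise of variance $O(T\log(1/\delta)/\epsilon^2)$ protects each row against $T$ sum queries when the adversary's beliefs about the rows are independent. They deliberately did not count inference through other rows as a violation. We ask when their interface, the SuLQ primitive, permits such inference at all.

An example shows the danger. Let the rows be the values of a random polynomial of degree less than $k$ over a finite field. Any $k$ rows are independent, yet they determine all the others. The distance from the database to a suitable set of polynomials then reveals a bit of the first row. This statistic changes by at most one when a row changes, so it can be released with differential privacy [9]. The noise fails to hide the bit even when $k$ is very close to $n$.

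We show that sums behave differently. At the noise level of [3], up to a constant factor, roughly $\epsilon^2n$-wise independence is as good as full independence. The whole transcript has nearly the same distribution in the two cases, however the queries are adapted. A repeated counting query shows that our bound on the distance between transcripts is optimal for small error.

The reason is easiest to see in terms of frequencies. Gaussian noise suppresses the high frequencies of the data distribution, and bounded independence fixes the low ones. The difficulty is adaptivity: the directions in which frequencies must be suppressed depend on the noise itself. We sort the queries into levels as they arrive, according to how heavily each direction has already been measured, and cut off the frequencies one level at a time. The resulting bound depends on the queries only through their total signal-to-noise ratio.

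### 1.1 Additional Related Work

Kifer and Machanavajjhala [15] showed that dependence between rows can defeat the inferential reading of differential privacy. Kasiviswanathan and Smith [14] handle arbitrary beliefs by comparing two posteriors, which does not limit the change from prior to posterior. Ghosh and Kleinberg [10] do limit that change when the rows influence one another weakly. In our setting each row may be a deterministic function of the others.

Bounded independence fools halfspaces [6] and functions of several halfspaces [12], with independence that grows with their number. Frequency cutoffs were used for such purposes in [7, 13], and estimates like our Lemma 14 appear in [11, 13]. An adaptive analyst has a different list of linear forms on every branch of its strategy. We know of no earlier bound for that case that is independent of the number of queries. Bounded indistinguishability was studied by Bogdanov, Ishai, Viola and Williamson [4].

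Duc, Dziembowski and Faust [8] analyze leakage in which each share of a secret receives its own noise. Barthe et al. [2] study the moments of leakage summed over shares. One can reduce noisy sums to separate noise by dividing the Gaussian among the rows, and Asi et al. [1] use this to prove lower bounds for adaptive selection. The division raises each row's signal-to-noise ratio from $\rho$ to $\rho n$. When $\rho n$ is large this exposes binary rows almost completely, so it cannot give our results.

We credit the sources of individual techniques where we use them.

### 1.2 Paper Outline

Section 2 defines the model. Section 3 states the upper bounds and discusses their scope. Section 4 gives the attacks that limit them. Section 5 proves the upper bounds.

## 2. DEFINITIONS

A database is a tuple $x=(x_1,\dots,x_n)\in D^n$, where $D$ is a finite set of any size. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

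**DEFINITION 1 (BUDGET).** *In round $t=1,\dots,T$ an analyst chooses functions $g_{t,1},\dots,g_{t,n}:D\to\mathbb R$, depending measurably on its coins and the earlier answers, and receives*
$$\sum_i g_{t,i}(x_i)+N(0,R)$$
*with fresh noise. It has budget $\rho$ if on every run $\sum_tg_{t,i}(u)^2\le\rho R$ for all $i$ and all $u\in D$.*

An analyst making $T$ of the $[0,1]$-valued queries of [3] has budget $T/R$. The definition also covers per-row accounting and sums of bounded vectors, as in full-batch private gradient descent.

The *advantage* of an analyst between two distributions on databases is the total variation distance between the two distributions of its view, which consists of its coins and answers.

**DEFINITION 2.** *Two distributions on $D^n$ are $k$-wise indistinguishable if they have the same marginal on every set of at most $k$ rows. A distribution is $k$-wise independent if it is $k$-wise indistinguishable from the product of its one-row marginals.*

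As in [3], the confidence attached to a probability $p$ is $\mathrm{conf}(p)=\log(p/(1-p))$.

## 3. SULQ DATABASES WITH DEPENDENT ROWS

Our main theorem is the following.

**THEOREM 1.** *Let $0<\eta\le1/2$, let $\mu$ be $k$-wise independent, and let $\pi$ be the product of its marginals. If*
$$k\ \ge\ C(1+\rho n)\log\frac{1+\rho n}{\eta},$$
*then every analyst with budget $\rho$ has advantage at most $\eta$ between $\mu$ and $\pi$.*

**COROLLARY 2.** *Let $n\ge3$, $0<\epsilon\le1$ and $0<\delta\le\min\{\epsilon,1/n\}$. Suppose that $R\ge64T\log(1/\delta)/\epsilon^2$, and that the database is drawn from $k$-wise independent beliefs with*
$$k\ \ge\ C(\epsilon^2n+\log(1/\delta)).$$
*Fix a row $i$, a predicate of $x_i$ with prior probability $p_0\in(0,1)$, and at most $k/2$ other rows. An adversary is given those rows and makes $T$ adaptive $[0,1]$-valued queries. Its posterior probability $p_T$ for the predicate satisfies*
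$$\Pr[\mathrm{conf}(p_T)-\mathrm{conf}(p_0)>\epsilon]\le\delta .$$

For small row types we can drop independence entirely. A secret that is hidden from every $k$ rows stays hidden from the analyst.

**THEOREM 3.** *Let $0<\eta\le1/2$, and let $\mu,\pi$ be any two $k$-wise indistinguishable distributions. If*
$$k\ \ge\ C\Big(n\sqrt{\rho|D|\log(n/\eta)}+\log(1/\eta)\Big),$$
*then every analyst with budget $\rho$ has advantage at most $\eta$ between them.*

### 3.1 Some Remarks on the Theorems

#### 3.1.1 How Tight Are the Bounds?

Assume $\rho n\ge4$ and $n\ge 2$. Together with Section 4, the theorems determine the least $k$ that forces advantage at most $\eta$.

| Hypothesis | Range | Least sufficient $k$ |
|---|---|---|
| $k$-wise independent, all finite row types | $\eta\le1/(\rho n)$ | $\Theta(\min\{n,\ \rho n\log(1/\eta)\})$ |
| $k$-wise indistinguishable, binary rows | $\eta\le1/n$ | $\Theta(\min\{n,\ n\sqrt{\rho\log(1/\eta)}\})$ |

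Some gaps remain. For constant $\eta$, our upper and lower bounds differ by a factor $\log(\rho n)$ in the first case and $\sqrt{\log n}$ in the second. At the smallest noise allowed in Corollary 2, our attack recovers a row when $k\le c\epsilon^2n/\log(1/\delta)$, a factor $\log(1/\delta)$ below the corollary's leading term. We do not know whether Theorem 3 must depend on $|D|$.

#### 3.1.2 What the Adversary Is Told.

Corollary 2 departs from the definition in [3] in two ways. First, the adversary is not given all the other rows, since these may determine row $i$ before any query is made. Second, its beliefs are correct. Once the other rows are withheld, Gaussian noise need not protect against badly mistaken beliefs; see [14].

#### 3.1.3 Secret Sharing.

In Shamir's scheme with polynomials of degree at most $k$, the shares of any fixed secret are $k$-wise independent and uniform. With $k$ as in Theorem 1, any two secrets therefore give views within distance $2\eta$. This holds over every finite field, against adaptive leakage of sums over all the shares, with a single noise term per sum.

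#### 3.1.4 SuLQ Computations Have Low Degree.

For binary rows, indistinguishability is dual to polynomial approximation [4]. Theorem 3 thus says that the acceptance probability of any analyst with budget $\rho$ is within $\eta$, on every database, of a polynomial of degree at most $k$.

## 4. ATTACKS ON DEPENDENT ROWS

In this section $\rho=T/R$. The first two attacks use binary rows and the following analyst. We write $|x|$ for the number of ones in $x$.

> **Repeated Count**$(S)$:
> 1. ($T$ queries) Ask $T$ times for the number of ones among the rows in $S$.
> 2. Return the average $\bar y$, which is the true count plus $N(0,1/\rho)$.

### 4.1 Hiding a Bit in a Residue

Bounded independence on a residue class was studied by Boppana, Håstad, Lee and Viola [5] and by O'Donnell and Zhao [17]. The next lemma is essentially due to the latter. We include a proof.

**LEMMA 4.** *If $k\ge1$, $m\ge2$ and $N\ge10km^2$, then for every $j$ the set $\{x\in\{0,1\}^N:|x|\equiv j \pmod m\}$ supports a $k$-wise independent distribution with uniform marginals.*

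PROOF. Expectations and norms refer to the uniform distribution. Put
$$w(x)=m\,\mathbf 1[|x|\equiv j]=\sum_{-m/2<a\le m/2}e^{2\pi\mathrm ia(|x|-j)/m}.$$
The part of the $a$th term of degree at most $4k$ has squared norm
$$\Pr[\mathrm{Bin}(N,\sin^2(\pi a/m))\le4k]\le e^{4k-2Na^2/m^2}.$$
Summing the norms over $a\neq0$ gives $|\mathbb E\,wQ-\mathbb E\,Q|\le\gamma\|Q\|_2$ for every $Q$ of degree at most $4k$, where $\gamma=3e^{-8k}$.

Suppose the lemma fails. A separating hyperplane gives a polynomial $P$ of degree at most $k$, positive on the residue class, with $\mathbb EP=0$ and $\|P\|_2=1$. Hypercontractivity [16, Theorem 9.21] states that $\|P\|_q\le(q-1)^{k/2}$ for $q\ge2$. Hence
$$\mathbb E\,w|P|\le\gamma,\qquad \mathbb E\,wP^2\ge1-3^k\gamma\ge\tfrac12,\qquad \mathbb E\,wP^4\le9^k+49^k\gamma\le2\cdot9^k .$$
This contradicts Hölder's inequality $(\mathbb E\,wP^2)^3\le(\mathbb E\,w|P|)^2\,\mathbb E\,wP^4$. □

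**THEOREM 5.** *Let $1\le k\le(n-1)/40$. Among the $k$-wise independent distributions on $\{0,1\}^n$ with uniform marginals:*

1. *there is one under which Repeated Count recovers $x_1$ with error probability at most $2e^{-c\rho n/k}$;*
2. *there is one that Repeated Count distinguishes from uniform with advantage at least $\frac12e^{-Ck/(\rho n)}$.*

PROOF. Let $m$ be the largest even integer with $10km^2\le n-1$, so that $m^2\ge n/(80k)$. Lemma 4 gives distributions $\mu_0,\mu_1$ on rows $2,\dots,n$ with residues $0$ and $m/2$. Run Repeated Count on those rows.

For the first claim, choose $x_1$ uniformly and draw the other rows from $\mu_{x_1}$. The result is $k$-wise independent. Rounding $\bar y$ recovers $x_1$ unless the noise has magnitude at least $m/4$, which has probability at most $2e^{-\rho m^2/32}$.

For the second claim, take $x_1$ uniform and independent of the rest. The expectations of $\cos(2\pi\bar y/m)$ under $\mu_0$ and $\mu_1$ are $\pm e^{-2\pi^2/(\rho m^2)}$. The two views are thus at distance at least $e^{-2\pi^2/(\rho m^2)}$, and one of them is at least half that far from the uniform case. □

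### 4.2 Interlaced Counts

**THEOREM 6.** *For $1\le k<n$ there are $k$-wise indistinguishable distributions on $\{0,1\}^n$ between which Repeated Count has advantage at least $e^{-Ck^2/(\rho n^2)}$.*

PROOF. We use the standard finite-difference construction. Let $m=\lfloor n/(k+1)\rfloor\ge n/(4k)$. Draw $j$ from $\mathrm{Bin}(k+1,1/2)$, conditioned to be even for one distribution and odd for the other. Then draw a uniform string with $jm$ ones.

The probability of a pattern on $k$ rows is a polynomial of degree at most $k$ in $j$. Its $(k+1)$st difference vanishes, so the distributions are $k$-wise indistinguishable. The expectations of $\cos(\pi\bar y/m)$ are $\pm e^{-\pi^2/(2\rho m^2)}$. □

### 4.3 A Statistic That Is Not a Sum

**THEOREM 7.** *For $1\le k<n$ there are $k$-wise independent beliefs over some finite $D$, a predicate of $x_1$ with prior $1/2$, and a statistic $h$ of sensitivity one, such that $h(x)+N(0,1/\rho)$ determines the predicate with error probability at most $e^{-\rho(n-k)^2/8}$.*

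PROOF. Let $D$ be a field of characteristic two with at least $n$ elements. The rows are the values, at $n$ distinct points, of a uniform polynomial of degree less than $k$. Fix a predicate that holds on half of $D$.

Let $h(x)$ be the Hamming distance on rows $2,\dots,n$ from $x$ to the nearest such polynomial whose first value satisfies the predicate. Then $h(x)=0$ if the predicate holds, and $h(x)\ge n-k$ otherwise. Compare the answer with $(n-k)/2$. □

This release has the same differential privacy guarantee as Repeated Count, yet it exposes the predicate at $k=n-O(\rho^{-1/2})$. So Corollary 2 does not follow from differential privacy.

## 5. PROOF OF THE PRIVACY THEOREMS

### 5.1 A Statement About Frequencies

Fix the analyst's coins and scale the noise to have variance one. We will encode the database as a vector $X$ in a finite-dimensional Euclidean space, so that the answers are
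$$y_t=\langle f_t,X\rangle+N(0,1).$$
Let $F=F(y)$ be the matrix with columns $f_1,\dots,f_T$. It is *adapted*, meaning that column $t$ depends only on $y_{<t}$. We assume that $\sum_t\|f_t\|^2\le V$ for every $y$, where $V>0$.

Write $\phi_\Sigma$ for the centered Gaussian density on $\mathbb R^T$ with covariance $\Sigma$, and $\phi=\phi_I$. The transcript has density $p(y|X)=\phi(y-F^\top X)$. For a finitely supported distribution $\nu$ of $X$, put
$$p_\nu(y)=\mathbb E_\nu\,p(y|X),\qquad\hat\nu(b)=\mathbb E_\nu\,e^{\mathrm i\langle b,X\rangle}.$$

**THEOREM 8.** *Let $\mu,\pi$ be finitely supported, let $0<\eta\le1/2$ and $M\ge\max\{2,\log(1/\eta)\}$, and put $\Lambda=\log(M/\eta)$. Suppose that*

1. *$\Pr[p(y|X)>e^Mp_\pi(y)]\le\eta$ when $X\sim\pi$ and $y\sim p(\cdot|X)$;*
2. *$|\hat\mu(b)-\hat\pi(b)|\le e^{-25M}$ whenever $\|b\|^2\le CV\Lambda$.*

*Then $p_\mu$ and $p_\pi$ are within total variation distance $9\eta$.*

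The proof occupies Sections 5.2 to 5.4. All integrals over adaptive transcripts are evaluated with the following fact.

**LEMMA 9.** *Suppose that $a_t(y)$ depends only on $y_{<t}$, that $\Sigma(y)$ is positive definite, and that $\Sigma_{tt'}(y)$ depends only on $y_{<\max(t,t')}$. Then $\int\phi_{\Sigma(y)}(y-a(y))\,dy=1$.*

PROOF. Neither $a$ nor $\Sigma$ depends on $y_T$. Integrating over $y_T$ leaves the Gaussian marginal on the first $T-1$ coordinates, which has the same form. Continue by induction. □

### 5.2 Sorting the Queries into Levels

Put $v=V/M$, $L=\lceil\log_2M\rceil$ and $s_l=2^lv$. Then $V\le s_L<2V$, $L\le M$ and $L=O(\Lambda)$.

**LEMMA 10.** *There are adapted matrices with $F=F_0+\dots+F_L$ such that*
$$\|F_l\|_{\rm op}^2\le s_l,\qquad\sum_l\|F_l\|_{\rm Frob}^2\le V.$$
*For $l\ge1$ the columns of $F_l$ lie in a subspace of dimension $d_l=d_l(y)$, and their coordinates in a suitable orthonormal basis of it are adapted. Moreover $d_1\ge\dots\ge d_L$ and $\sum_{l\ge1}s_ld_l\le4V$.*

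PROOF. We use a filter similar to the online principal component algorithm of Boutsidis, Garber, Karnin and Liberty [20].

> **Filter**$(s)$: Start with $J=0$. On receiving a vector $f$:
> 1. Let $z$ be the component of $f$ orthogonal to $\mathcal S=\ker(sI-J)$.
> 2. Take the largest $\alpha\in[0,1]$ with $J+\alpha^2zz^\top\preceq sI$.
> 3. Keep $\alpha z$, add $\alpha^2zz^\top$ to $J$, and pass on $f-\alpha z$.

The squared norms of the kept and passed vectors sum to at most $\|f\|^2$. By induction, both vectors lie in the span of the inputs received so far.

Since $z\perp\mathcal S$, the space $\mathcal S$ never shrinks. Whenever $\alpha<1$, a new eigenvalue reaches $s$ and $\mathcal S$ grows. All passed vectors lie in the span of the final $\mathcal S$ and the vectors $z$ from these exceptional steps. That span has dimension at most $2\dim\mathcal S\le2\,\mathrm{tr}(J)/s$.

Send $f_1,\dots,f_T$ through the filters with thresholds $s_0,\dots,s_{L-1}$ in series, and let level $L$ keep whatever reaches it. Let $F_l$ consist of the vectors kept at level $l$. The norm bounds follow, using $V\le s_L$ at the last level.

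Let $d_l$ be the dimension spanned by the inputs to level $l$, and obtain the basis by applying Gram–Schmidt to these inputs in order of arrival. The spans are nested, and $s_ld_l\le4\|F_{l-1}\|_{\rm Frob}^2$. □

Put $m_l=d_l+\dots+d_L$. Since the thresholds double,
$$m_1\le2M,\qquad\sum_{l\ge1}s_lm_l\le8V.\tag{1}$$

### 5.3 Removing the High Frequencies

If $g(\omega)=\int e^{-\mathrm i\langle\omega,\zeta\rangle}\kappa(d\zeta)$ for a complex measure $\kappa$, let $\|g\|_A$ be the total variation of $\kappa$. This norm is submultiplicative and invariant under translation and dilation. The function $e^{-\|\omega\|^2/4}$ has norm one. Plancherel's theorem and Cauchy–Schwarz give $\|g*h\|_A\le\|g\|_2\|h\|_2$.

Our cutoff is a smoothed version of de la Vallée Poussin's.

**LEMMA 11.** *Let $d\ge1$, $s\ge v$, $K\ge4096d$ and $r=\sqrt{sK}$. There is an entire function $\chi$ on $\mathbb C^d$ such that, for real $\omega,\xi$ and $\vartheta\sim N(0,I_d)$,*

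- *(a) $0\le\chi(\omega)\le\Pr[\|\omega+\sqrt v\,\vartheta\|\le2r]$ and $|\chi(\omega+\mathrm i\xi)|\le e^{\|\xi\|^2/(2v)}\chi(\omega)$;*
- *(b) $\|\chi\|_A\le4^d$;*
- *(c) $\|e^{-\|\omega\|^2/(4s)}(1-\chi(\omega))\|_A\le e^{-K/64}$.*

PROOF. Rescale so that $s=1$ and $v\le1$. Let $B_r$ be the ball of radius $r$, let $u$ be the uniform density on $B_{r/16}$, and let $\gamma$ be the density of $N(0,vI_d)$. Set
$$\chi=\mathbf 1_{B_r}*u*u*\gamma .$$
Part (a) follows from the support of $u*u$ and the identity $|\gamma(\omega+\mathrm i\xi)|=e^{\|\xi\|^2/(2v)}\gamma(\omega)$. Averaging translates does not increase the norm, so $\|\chi\|_A\le\|\mathbf 1_{B_r}\|_2\|u\|_2=4^d$, which is (b).

For (c), write $1-\chi(\omega)=\int P(z)\,(u*u)(\omega-z)\,dz$, where by Markov's inequality
$$P(z)=\Pr[\|z+\sqrt v\,\vartheta\|>r]\le e^{-K/32+\|z\|^2/16}(8/7)^{d/2}.$$
With $w=\omega-z$ and $u_z(w)=e^{-\langle z,w\rangle/2}u(w)$, we have
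$$e^{-\|\omega\|^2/4}(u*u)(w)=e^{-\|z\|^2/4}\,e^{-\|w\|^2/4}\,(u_z*u_z)(w).$$
As a function of $\omega$, this has norm at most
$$\frac{e^{-\|z\|^2/4+r\|z\|/16}}{\mathrm{vol}(B_{r/16})}\le\frac{e^{-\|z\|^2/8+K/128}}{\mathrm{vol}(B_{r/16})}.$$
An inscribed cube gives $\mathrm{vol}(B_{r/16})\ge(K/(64d))^{d/2}\ge64^{d/2}$. Integrating over $z$ bounds the norm in (c) by $e^{-3K/128}(128\pi/7)^{d/2}64^{-d/2}\le e^{-K/64}$. □

For each $y$ and $l\ge1$, let $\chi_l$ be this cutoff on the subspace of level $l$, with $s=s_l$ and $K=4096(m_l+\Lambda)$. If $d_l=0$, take $\chi_l=1$. By (1) and Cauchy–Schwarz, the radii $r_l=64\sqrt{s_l(m_l+\Lambda)}$ satisfy
$$\sum_{l\ge1}r_l\le64\Big(\sqrt{8LV}+\sqrt\Lambda\sum_{l\ge1}\sqrt{s_l}\Big)=O(\sqrt{V\Lambda}).\tag{2}$$
Insert the cutoffs into the Fourier integral for $p$, defining
$$\tilde p(y|X)=(2\pi)^{-T}\int_{\mathbb R^T}e^{\mathrm i\langle\theta,\,y-F^\top X\rangle-\|\theta\|^2/2}\prod_{l\ge1}\chi_l(F_l\theta)\,d\theta.\tag{3}$$

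**LEMMA 12.** *For every $X$, $\int|p(y|X)-\tilde p(y|X)|\,dy\le\eta$.*

PROOF. Expand $1-\prod_l\chi_l=\sum_l(1-\chi_l)\prod_{j>l}\chi_j$. The cutoffs in the $l$th term depend only on the profile $(d_l,\dots,d_L)$, and the term vanishes if $d_l=0$.

Fix $l$ and a profile with sum $m\ge1$. For every $y$, whatever its own profile, let $G_j(y)$ contain the first $d_j$ coordinates of the columns of $F_j$, padded with zeros if necessary. These matrices are adapted. Put $\Sigma=I-G_l^\top G_l/(2s_l)\succeq I/2$, so that
$$e^{-\|\theta\|^2/2}=e^{-\langle\theta,\Sigma\theta\rangle/2}\,e^{-\|G_l\theta\|^2/(4s_l)}.$$
Let $\kappa_l$ represent the function in Lemma 11(c), and let $\kappa_j$ represent $\chi_j$ for $j>l$. These measures do not depend on $y$. On transcripts with the fixed profile, the $l$th term of $p-\tilde p$ equals
$$\int\phi_\Sigma\Big(y-F^\top X-\sum_{j\ge l}G_j^\top\zeta_j\Big)\prod_{j\ge l}\kappa_j(d\zeta_j).$$
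For fixed $\zeta$, the integrand has integral one over all $y$, by Lemma 9. So this term and profile contribute at most $4^me^{-64(m+\Lambda)}$.

Profiles are nonincreasing, so at most $2^m$ of them have sum $m$. The total is at most $Le^{-64\Lambda}\sum_{m\ge1}(8e^{-64})^m\le\eta$. □

### 5.4 Shifting the Contour

Taking absolute values in (3) would lose a factor exponential in $T$. We avoid this by centering the integral at a second database, drawn from the posterior.

**The center.** Draw $X\sim\pi$, then $y\sim p(\cdot|X)$, then $X'$ from $\pi(X'|y)=\pi(X')p(y|X')/p_\pi(y)$. The pairs $(X,y)$ and $(X',y)$ have the same distribution. Define
$$z=y-F^\top X',\qquad\Delta=F^\top(X-X'),\qquad\Gamma=\frac1v\sum_{l=0}^LF_l^\top F_l,$$
$$\beta=(I+\Gamma)^{-1}z,\qquad W=\langle z,\Gamma(I+\Gamma)^{-1}z\rangle,\qquad q(y|X')=\phi_{I+\Gamma}(z).$$
By Lemma 9, $q(\cdot|X')$ is a probability density. Also $\det(I+\Gamma)\le e^{\mathrm{tr}\,\Gamma}\le e^M$, so $q(y|X')/p(y|X')\ge e^{(W-M)/2}$. Markov's inequality gives $W\le3M$ except with probability $\eta$. This is the method of mixtures for self-normalized sums [18].

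Call $(y,X')$ *good* if $W\le3M$ and $p(y|X')\le e^Mp_\pi(y)$. Diagonalizing $\Gamma$ shows that $\|z-\beta\|^2\le W$ and $\langle\beta,\Gamma\beta\rangle\le W$. Thus good pairs satisfy
$$\|z-\beta\|^2\le3M,\qquad\|F\beta\|^2\le(L+1)v\langle\beta,\Gamma\beta\rangle\le3(L+1)V.\tag{4}$$

We claim that
$$\Pr[(y,X')\text{ is good and }\langle\beta,\Delta\rangle\le17M]\ge1-5\eta.\tag{5}$$
Except with probability $4\eta$, the pair is good, $p(y|X)\le e^Mp_\pi(y)$, and $p(y|X')\ge\eta\,p_\pi(y)$. On this event the joint density of $(X,X',y)$ is at most
$$e^M\pi(X)\pi(X')\sqrt{p(y|X)p(y|X')}=e^{M-\|\Delta\|^2/8}\,\pi(X)\pi(X')\,p\big(y\,\big|\,\tfrac{X+X'}2\big).$$
The part of the event with $\|\Delta\|^2>16M$ therefore has probability at most $e^{-M}\le\eta$. On the remaining part,
$$\langle z,\Delta\rangle=\log\frac{p(y|X)}{p(y|X')}+\frac{\|\Delta\|^2}2\le10M.$$
Now (4) gives $\langle\beta,\Delta\rangle\le(10+\sqrt{48})M$, which proves (5).

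**The shift.** Fix a good pair and regard $X$ as a variable. By Lemma 11(a), the integrand of (3) is entire and has Gaussian decay when the imaginary part is bounded. We may therefore replace $\theta$ by $\theta+\mathrm i\beta$:
$$\tilde p(y|X)=e^{\langle\beta,\Delta\rangle}\,\frac{e^{-\langle\beta,z\rangle+\|\beta\|^2/2}}{(2\pi)^{T/2}}\ \mathbb E_\theta\Big[e^{\mathrm i\langle\theta,z-\beta-\Delta\rangle}\prod_{l\ge1}\chi_l(F_l\theta+\mathrm iF_l\beta)\Big],$$
where $\theta\sim N(0,I_T)$. The product has modulus at most $e^{\langle\beta,\Gamma\beta\rangle/2}\prod_l\chi_l(F_l\theta)$. Our choice of $\beta$ gives
$$(2\pi)^{-T/2}e^{-\langle\beta,z\rangle+\langle\beta,(I+\Gamma)\beta\rangle/2}=\det(I+\Gamma)^{1/2}q(y|X')\le e^{M/2}q(y|X').$$

To control the factor $e^{\langle\beta,\Delta\rangle}$, let $\psi(u)=\Pr[N(19M,M)\ge u]$. Then $\psi(u)\ge1-\eta$ for $u\le17M$, and
$$\int e^{-\mathrm i\tau u}e^u\psi(u)\,du=\frac{e^{19M(1-\mathrm i\tau)+M(1-\mathrm i\tau)^2/2}}{1-\mathrm i\tau}.$$
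By Fourier inversion, $e^u\psi(u)=\mathbb E_\tau[w(\tau)e^{\mathrm i\tau u}]$, where $\tau\sim N(0,1/M)$ and $|w|\le e^{20M}$. Combining these formulas,
$$\psi(\langle\beta,\Delta\rangle)\,\tilde p(y|X)=\mathbb E_{\theta,\tau}\big[a(\theta,\tau)\,e^{\mathrm i\langle b,X\rangle}\big],\qquad b=F(\tau\beta-\theta),\tag{6}$$
where $a$ does not depend on $X$ and
$$|a(\theta,\tau)|\le e^{20.5M}q(y|X')\prod_{l\ge1}\chi_l(F_l\theta).$$

**The frequencies are low.** Let $\vartheta_l$ be independent standard Gaussians on the subspaces of levels $l\ge1$. By Lemma 11(a), $\prod_l\chi_l(F_l\theta)$ is at most the probability that
$$\|F_l\theta+\sqrt v\,\vartheta_l\|\le2r_l\quad\text{for all }l\ge1.\tag{7}$$
Each of $\|F_0\theta\|^2/v$, $\sum_l\|\vartheta_l\|^2$ and $M\tau^2$ is a quadratic form $Q$ in standard Gaussians, with eigenvalues in $[0,1]$ and trace at most $2M$. Hence $\mathbb Ee^{Q/4}\le e^M$ and $\Pr[Q>104M]\le e^{-25M}$.

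If all three forms are at most $104M$ and (7) holds, then by (2) and (4),
$$\|b\|\le|\tau|\,\|F\beta\|+\|F_0\theta\|+2\sum_lr_l+\Big(vL\sum_l\|\vartheta_l\|^2\Big)^{1/2}=O(\sqrt{V\Lambda}).$$
This fixes the constant in hypothesis 2. The frequencies not covered by that hypothesis have weight
$$\mathbb E_{\theta,\tau}\Big[\mathbf 1[\|b\|^2>CV\Lambda]\prod_l\chi_l(F_l\theta)\Big]\le3e^{-25M},$$
and for them we use $|\hat\mu-\hat\pi|\le2$. Averaging (6) over $X$, we conclude that for every good pair
$$\big|(\mathbb E_{X\sim\mu}-\mathbb E_{X\sim\pi})\,\psi(\langle\beta,\Delta\rangle)\,\tilde p(y|X)\big|\le7e^{-4.5M}q(y|X').\tag{8}$$

**Conclusion.** For a measurable set $\mathcal Y$ of transcripts and $\nu\in\{\mu,\pi\}$, put
$$I_\nu=\int_{\mathcal Y}\ \sum_{X':\,(y,X')\text{ good}}\pi(X'|y)\ \mathbb E_{X\sim\nu}\big[\psi(\langle\beta,\Delta\rangle)\,p(y|X)\big]\,dy .$$
Since $\psi\le1$, we have $I_\mu\le p_\mu(\mathcal Y)$. By (5), $I_\pi\ge p_\pi(\mathcal Y)-6\eta$.

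By Lemma 12, replacing $p$ by $\tilde p$ changes each $I_\nu$ by at most $\eta$. Good pairs have $\pi(X'|y)\le e^M\pi(X')$, and $q$ integrates to one. So after the replacement, (8) bounds the difference by $7e^{-3.5M}\le\eta$. Hence $p_\pi(\mathcal Y)-p_\mu(\mathcal Y)\le9\eta$ for every $\mathcal Y$, which proves Theorem 8. □

### 5.5 Bounded Independence

We now verify the two hypotheses for Theorem 1. We use the usual Gaussian identity
$$\phi(y-a)^{1+\alpha}\phi(y-a')^{-\alpha}=\phi(y-a-\alpha(a-a'))\,e^{\alpha(1+\alpha)\|a-a'\|^2/2}.$$
For databases differing in one row, the vectors of scaled exact answers satisfy $\|a-a'\|^2\le4\rho$. By Lemma 9, their transcript densities $P,P'$ satisfy
$$\int P^{1+\alpha}P'^{-\alpha}\le e^{4\rho\alpha^2}\qquad(|\alpha|\ge1).\tag{9}$$
The integrand is jointly convex in $(P,P')$, so (9) also holds for mixtures of such pairs.

The next lemma adapts the max-information argument of Rogers, Roth, Smith and Thakkar [19].

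**LEMMA 13.** *Let $\pi$ be a product distribution, let $r=\log(2/\eta)$, and suppose $4\rho r\le1$. Then hypothesis 1 holds with $M=(60\rho n+2)r$.*

PROOF. Under $\pi$, put $Z_i=\log\big(p(y|x_{\le i})/p(y|x_{<i})\big)$. Then $\sum_iZ_i=\log(p(y|x)/p_\pi(y))$. Resampling row $i$ and applying (9) gives $\mathbb Ee^{\alpha Z_i}\le e^{4\rho\alpha^2}$ for $|\alpha|\ge1$.

By Bayes' rule, $\mathbb E[e^{-Z_i}\mid y,x_{<i}]=1$. Hence $\mathbb E[e^{Z_i}\mid y,x_{<i}]=1+U_i$, where
$$U_i=\mathbb E[e^{Z_i}+e^{-Z_i}-2\mid y,x_{<i}]\ge0.$$
The product $\prod_ie^{Z_i}/(1+U_i)$ has mean one. So $\sum Z_i\le\sum U_i+r$ except with probability $\eta/2$.

Take $\alpha=(4\rho r)^{-1/2}\ge1$. Comparing power series gives $e^z+e^{-z}-2\le\alpha^{-2}(e^{\alpha z}+e^{-\alpha z})$. By Jensen's inequality,
$$\|U_i\|_r\le2\alpha^{-2}e^{4\rho\alpha^2r}=8e\rho r.$$
Minkowski's and Markov's inequalities now give $\sum U_i\le8e^2\rho nr\le60\rho nr$ except with probability $e^{-r}=\eta/2$. □

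**LEMMA 14.** *Let $\mu$ be $k$-wise independent and let $\pi$ be the product of its marginals. If real functions $b_i$ satisfy $\sum_i\mathbb E\,b_i(x_i)^2\le B$, then*
$$\big|(\mathbb E_\mu-\mathbb E_\pi)\,e^{\mathrm i\sum_ib_i(x_i)}\big|\le11e^{CB-k}.$$

PROOF. Let $I_i=\mathbf 1[|b_i|>1]$, $N=\sum I_i$ and $z_i=(e^{\mathrm ib_i}-1)I_i$. Let $S$ be $\sum b_i(1-I_i)$ minus its mean. Up to a constant of modulus one, the function in the lemma is $G(1)$, where
$$G(w)=e^{\mathrm iwS}\prod_i(1+wz_i).$$
Let $r$ be the largest even integer at most $k$. Each Taylor coefficient of $G$ at zero of order less than $r$ is a sum of functions of at most $k$ rows. It therefore has the same mean under $\mu$ and $\pi$.

For $w\in[0,1]$ we have $|1+wz_i|\le1$, so Leibniz's rule gives $|G^{(r)}(w)|\le(|S|+2N)^r$. The Taylor remainder is thus at most $((2S)^r+(4N)^r)/r!$. This polynomial also has the same mean under both distributions, and that mean is at most
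$$e^{-r}\,\mathbb E_\pi[\cosh(2eS)+\cosh(4eN)]\le2e^{CB-r}.$$
The last step uses independence under $\pi$. The summands of $S$ are centered, bounded by $2$, and have total variance at most $B$, while $\mathbb EN\le B$. Adding the two remainders and using $r\ge k-1$ proves the lemma. □

PROOF OF THEOREM 1. Use coordinates $(i,u)$ with $\pi_i(u)>0$, and set
$$X_{i,u}=\frac{\mathbf 1[x_i=u]}{\sqrt{\pi_i(u)}},\qquad(f_t)_{i,u}=g_{t,i}(u)\sqrt{\pi_i(u)/R}.$$
Then $\langle f_t,X\rangle$ is the scaled exact answer, and we may take $V=\rho n$. Every $\langle b,X\rangle$ has the form $\sum_ib_i(x_i)$ with $\sum_i\mathbb Eb_i^2=\|b\|^2$.

Put $\eta'=\eta/9$. If $4\rho\log(2/\eta')>1$, the assumed bound gives $k\ge n$, and then $\mu=\pi$. Otherwise Lemma 13 supplies hypothesis 1 of Theorem 8 for $\eta'$. Lemma 14 supplies hypothesis 2 once
$$k\ge25M+CV\log(M/\eta')+3 .$$
The right side is $O\big((1+\rho n)\log((1+\rho n)/\eta)\big)$. □

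### 5.6 Bounded Indistinguishability

PROOF OF THEOREM 3. We may assume $k<n$. Put $\eta'=\eta/9$, $X_{i,u}=\mathbf 1[x_i=u]$ and $(f_t)_{i,u}=g_{t,i}(u)/\sqrt R$. Then $\|X\|^2=n$, and we may take $V=\rho n|D|$.

Let $\lambda=\sqrt{n/V}$ and $q(y)=\phi_{I+\lambda F^\top F}(y)$, which is a density by Lemma 9. We have $\det(I+\lambda F^\top F)\le e^{\lambda V}$ and
$$\langle y,(I+\lambda F^\top F)^{-1}y\rangle=\min_\zeta\big(\|y-F^\top\zeta\|^2+\|\zeta\|^2/\lambda\big).$$
Taking $\zeta=X$ gives $p(y|X)\le e^{\sqrt{nV}}q(y)$. By Markov's inequality, $q(y)\le p_\pi(y)/\eta'$ except with probability $\eta'$. So hypothesis 1 holds with $M=\sqrt{nV}+\log(1/\eta')+2$, which is $O(n)$ because $k<n$.

Powers of $\langle b,X\rangle$ of order less than $k$ have the same mean under both distributions. Taylor's theorem gives
$$|\hat\mu(b)-\hat\pi(b)|\le2(\sqrt n\|b\|)^k/k!\le2e^{e\sqrt n\|b\|-k}.$$
Hypothesis 2 follows once $k\ge25M+C\sqrt{nV\log(M/\eta')}+1$, which the assumed bound on $k$ ensures. □

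### 5.7 From Distance to Confidence

PROOF OF COROLLARY 2. The adversary has budget $\rho=\epsilon^2/(64\log(1/\delta))$. Condition on its coins and the rows it is given; this does not change $p_0$. Let $P_1,P_0$ be the transcript distributions when the predicate is true and false. Let $Q_1,Q_0$ be their counterparts under the product of the marginals.

Conditioned also on $x_i$, the database is still $(\lceil k/2\rceil-1)$-wise independent, and the remaining rows have their original marginals. Put $\eta=\epsilon\delta/15$. Since $(1+\rho n)/\eta\le30/\delta^3$, Theorem 1 applies. Averaging over $x_i$ shows that each $P_j$ is within $\eta$ of $Q_j$.

Let $Z=\log(Q_1/Q_0)$ and $\alpha=\epsilon/(16\rho)\ge1$. For every event $\mathcal Y$, inequality (9) gives
$$Q_1(\mathcal Y)-e^{\epsilon/2}Q_0(\mathcal Y)\le\mathbb E_{Q_1}(Z-\epsilon/2)_+\le\frac{e^{4\rho\alpha^2-\alpha\epsilon/2}}{e\alpha}=\frac{\delta}{e\alpha}\le\frac{\epsilon\delta}{10}.$$
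The change in confidence is $\log(P_1/P_0)$. Let $\mathcal Y$ be the event that it exceeds $\epsilon$. Then
$$P_1(\mathcal Y)\le e^{\epsilon/2}P_0(\mathcal Y)+\epsilon\delta/10+3\eta\le e^{-\epsilon/2}P_1(\mathcal Y)+0.3\,\epsilon\delta .$$
As $1-e^{-\epsilon/2}\ge\epsilon/3$, we obtain $P_0(\mathcal Y)\le P_1(\mathcal Y)\le\delta$. □
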